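\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vn}[1]{\lVert #1\rVert_{\mathrm v}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Edge-Private Synthetic Graphs for Arbitrary Sampling-Based\\ Graph Networks in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to release the predictions of graph networks on subsampled graphs under edge differential privacy (DP). Fix any $Q$ predictions, each an arbitrary function of $K$ adaptively sampled neighbors in an $n$-node graph. We give a polynomial-time private algorithm that outputs synthetic graphs preserving the expected value of \emph{every} prediction to any constant accuracy. It requires only that a given edge be sampled with probability at most $\epsilon/\mathrm{poly}(K,\log(nQ/\delta))$. Earlier general methods need a rate that is polynomially small in $n$ or $Q$. Consequently, private majority voting has at most three times the expected misclassification rate of the non-private subsampled network, on every graph and with no margin or Lipschitz assumption. We also prove that a polynomial dependence on $K$ is necessary for polynomial-time black-box mechanisms.
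\end{abstract}

\section{Introduction}

Graph Convolutional Networks (GCNs)~\cite{kipf} and their relatives label a node by aggregating information from its neighborhood. On large graphs they are commonly run on a sample, obtained by drawing a few neighbors per node~\cite{sage} or by retaining each edge with some probability $p_s$. Their predictions can reveal edges, which motivates edge DP~\cite{dr}. One way to obtain it is to design the architecture around the added noise~\cite{gap}.

Zhang, Ma, Zhang and Wang~\cite{source} proposed to privatize a given GCN instead, by voting over subsampled graphs and testing the vote for stability~\cite{ts}. They analyze one layer, and their utility guarantee requires the \emph{entire} label vector to survive subsampling with probability $3/4$. A few borderline nodes can violate this condition and cause the test to suppress all labels. This leaves open whether the accuracy of a subsampled network can always be retained under DP, and whether this can be done efficiently.

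General tools do not settle the question. For $Q$ outputs, composition loses a factor $\sqrt Q$ in the sampling rate. This can be improved to the square root of the number of unstable outputs~\cite{btt}, which may be equally large. Recent black-box evaluators treat scalar outputs~\cite{ss} or pay polynomially in the output dimension~\cite{aas}. Multiplicative weights and private synthetic graph methods handle linear queries, such as cuts~\cite{hr,gru,elias}, and convex minimization queries~\cite{ullman}. The closest result is due to Feldman and Steinke~\cite{fs}, who answer many arbitrary $t$-sample estimators with logarithmic dependence on their number. Their overhead is of order $\sqrt t$ and their algorithm takes time exponential in $t$. A graph sample that serves all nodes has $t\ge n$.

We obtain polylogarithmic dependence on both $n$ and $Q$, in polynomial time. There are three contributions:
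\begin{enumerate}
\item \textbf{Synthetic graphs for nonlinear predictions.} We preserve all predictions of any given collection of sampling-based networks, even when each node has only polylogarithmically many edges and a single edge can influence every prediction.
\item \textbf{Misclassification rate of private voting.} Every node that the subsampled network labels correctly with probability above $2/3$ receives the correct private label, however unstable the other nodes are.
\item \textbf{A privacy--utility--time trade-off.} In polynomial time, the inverse sampling rate must grow as $K^{\Omega(1)}$, where $K$ is the number of sampled neighbors per prediction. Our mechanism needs $K^{O(1)}$, up to logarithms.
\end{enumerate}

\section{Preliminaries and problem setup}

\subsection{Sampling-based graph networks}
Let $G$ be a directed or undirected graph on $[n]$. A \emph{kernel} $P=(P_w)_{w\in[n]}$ assigns to each node $w$ a distribution $P_w$ on $[n]\cup\{\perp\}$, called its \emph{row}. Equivalently, it is a weighted directed graph with out-weights at most one. Fix a public integer $d$. In the \emph{sampling kernel} $P^G$, row $w$ gives probability $1/\max\{\deg(w),d\}$ to each (out-)neighbor of $w$ and the remainder to $\perp$. If all degrees are at least $d$, this is uniform neighbor sampling.

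\begin{definition}[$K$-draw query]
A \emph{$K$-draw query} $q$ is a randomized algorithm that adaptively names $K$ rows, with repetitions allowed, receives a fresh sample from each, and outputs a number in $[0,1]$. We write $F_q(P)$ for its expected output on the kernel $P$.
\end{definition}

An algorithm with fewer draws can be padded. For example, an $L$-layer network with fan-out $k$ labels a node using at most $k+k^2+\dots+k^L$ draws, whatever its width, aggregation rule and activation. Weights and features are public and are part of $q$. We access queries only by running them.

\subsection{Differential privacy}
\begin{definition}[Edge DP~\cite{dr}]
A mechanism $\mathcal M$ is \emph{$(\epsilon,\delta)$-edge DP} if $\Pr[\mathcal M(G)\in S]\le e^\epsilon\Pr[\mathcal M(G')\in S]+\delta$ for all events $S$ and all $G,G'$ that differ in one edge.
\end{definition}

One edge changes at most two rows, each by at most $1/d$ in total variation. Thus $P=P^G$ and $P'=P^{G'}$ satisfy
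\begin{equation}\label{eq:adj}
\sum_w t_w\le p:=2/d,\qquad\text{where } t_w:=\mathrm{TV}(P_w,P'_w).
\end{equation}
To \emph{select} among options with scores $\ell(a)$ means to choose $a$ with probability proportional to $e^{\ell(a)}$, as in the exponential mechanism~\cite{mt}.

\subsection{Node classification}
A classifier consists of one $\{0,1\}$-valued query per node. Running these queries on the sampled graph gives a random, non-private labeling $\hat{\mathbf y}$. For a reference labeling $\mathbf y$, the misclassification rate is $R(\mathbf y,\hat{\mathbf y})=|\{v:y_v\ne\hat y_v\}|/n$. The reference may be the ground truth or the output of a GCN on the full graph.

\section{Gradual replacement mechanism}

Given $Q$ queries, add the complement $1-q$ of each. For $\alpha,\epsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, put
\[
N=n+2Q+1,\qquad M=\lceil C_0K\alpha^{-1}\ln(N/\delta)\rceil,\qquad \eta=\alpha/4,\qquad J=\lceil 8\alpha^{-2}\ln(eN)\rceil,
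\]
\[
A=M^5,\qquad \theta=M^7,\qquad B=M^{28},\qquad \zeta=M^{-13},\qquad \rho=\zeta/4,\qquad I=\lceil\rho^{-1}\ln(NM^7)\rceil .
\]

The mechanism has $J$ stages of $I$ rounds each. A stage starts from the true kernel $P=P^G$ and replaces it, in small steps, by a synthetic one. Heavily used rows can be replaced first, because their effect is visible through large noise. Their replacement lowers the influence of every remaining edge. The noise can then be reduced, which exposes the lighter rows.

\paragraph{States.}
A \emph{state} gives each row $w$ a private mass $x_w$ and a list of \emph{pieces}. A piece is a symbol in $[n]\cup\{\perp\}$ with a mass, and the total mass of a row is at most one. A draw from row $w$ is a \emph{private draw} from $P_w$ with probability $x_w$. It returns the symbol of a piece with probability equal to that piece's mass. With the remaining probability the query aborts and outputs $0$. There are two operations.
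\begin{itemize}
\item \emph{Convert} $(u,a)$: add to row $u$ a piece with symbol $a$ and mass $\zeta x_u$, and multiply $x_u$ by $1-\zeta$.
\item \emph{Close} $w$: set $x_w=0$. A row with $x_w>0$ is \emph{open}.
\end{itemize}

\paragraph{Loads and potential.}
In the current state, let $F_q$ be the expected output of $q$, and let $m_{qw}$ be its expected number of private draws from row $w$. The counter $b_{qw}$ is reset to $m_{qw}$ at the start of each round. After each conversion, it increases by the expected number of private draws from $w$ that follow a use of the new piece in a run of $q$.

Each stage fixes numbers $\lambda,z,c_q$. Define
\[
W_q=c_qe^{\lambda F_q-z},\qquad m_w=\sum_qW_qm_{qw},\qquad b_w=\sum_qW^0_qb_{qw},\qquad H=\sum_wm_w^2,
\]
where $W^0$ is the value of $W$ at the start of the round. With a running average $\bar W$ and a scale $U$, the potential is
\[
\Phi=A\sum_q\psi(W_q,\bar W_q)+\frac HU,\qquad \psi(x,y)=\frac{(x-y)^2}{x+y}.
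\]
Its first term preserves the predictions, and its second reduces the use of private rows. Comparing $W$ with a running average lets the potential forget edges that have been replaced. Closing a row protects it if conversions direct too many draws to it.

\begin{algorithm}[ht]
\caption{Gradual replacement}\label{alg}
\begin{algorithmic}[1]
\For{stage $j=1,\dots,J$}
\State $\lambda\gets1+\eta(j-1)$,\quad $c_q\gets\exp(-\eta\sum_{i<j}F_q(Y^i))$,\quad $Z_j\gets\sum_qc_qe^{\lambda F_q(P)}$
\State Select $z\in\{-3M,\dots,3M\}$ with score $-M|z-2-\ln Z_j|$
\State Set all $x_w=1$ with no pieces;\quad $\bar W\gets W$;\quad $U\gets M^2$
\For{round $r=1,\dots,I$}
\For{turn $u=1,\dots,n$}
\If{$u$ is open}
\State Let $\Delta_a$ be the change in $\Phi$ that converting $(u,a)$ would cause
\State Select \emph{skip} (score $0$) or some \emph{convert} $(u,a)$ (score $-2M^{16}\Delta_a/U-M$)
\EndIf
\For{each open row $w$ in order}
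\State Select \emph{keep} (score $0$) or \emph{close} $w$ (score $M[(m_w/\theta+b_w/B)/U-2]$)
\EndFor
\EndFor
\State $\bar W\gets(1-\rho)\bar W+\rho W$;\quad $U\gets(1-\rho)U$
\EndFor
\State $Y^j\gets$ the kernel formed by the pieces, with all remaining mass on $\perp$
\EndFor
\State \Return $Y^1,\dots,Y^J$
\end{algorithmic}
\end{algorithm}

The states and the output are determined by the transcript of selections. The weights and loads are never released. The outer loop follows boosting for queries~\cite{drv}. Retiring overused data, and charging privacy only for the choices actually made, are ideas from~\cite{glmrt,kms,cl}.

\section{Theoretical Results}

We first state the guarantee for Algorithm~\ref{alg}, then its consequences for classification, and finally the lower bound.

\begin{theorem}[Synthetic Graphs]\label{thm:main}
Fix any $Q$ queries with $K$ draws each, and suppose $d\ge M^{100}/\epsilon$. Algorithm~\ref{alg} has an implementation with the following guarantees.
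\begin{itemize}
\item \textbf{Privacy:} It is $(\epsilon,\delta)$-edge DP.
\item \textbf{Utility:} For every graph $G$, with probability at least $1-\delta$,
\[
\max_q\Big|\frac1J\sum_{j=1}^JF_q(Y^j)-F_q(P^G)\Big|\le\alpha .
\]
\item \textbf{Time:} It uses $\mathrm{poly}(N,M,1/\epsilon)$ arithmetic operations and runs of the queries.
\end{itemize}
\end{theorem}

\begin{remark}
If every edge influences only a few outputs, direct noise addition already gives private answers. Theorem~\ref{thm:main} needs no such condition. It covers directed graphs with hubs, networks that attend to shared landmark nodes, and polynomially many models or feature matrices on the same graph.
\end{remark}

The result also applies to the subsampling scheme of~\cite{source}. Let $G_{p_s}$ retain each edge independently with probability $p_s$. A \emph{$K$-local query} reads the neighbor lists in $G_{p_s}$ of at most $K$ adaptively chosen nodes and outputs a number in $[0,1]$. It returns a fixed default if any list has more than $K$ entries. An $L$-layer GCN at a node agrees with such a query whenever the sampled $(L+1)$-hop neighborhood has at most $K$ nodes.

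\begin{theorem}[Misclassification Rate]\label{thm:class}
Let $\alpha=1/20$. Consider classifiers with $Q$ outputs in total, consisting either of $K$-draw queries with $d\ge M^{100}/\epsilon$, or of $K$-local queries with $0<p_s\le\epsilon/M^{300}$. There is a polynomial-time $(\epsilon,\delta)$-edge DP mechanism that outputs a labeling $\bar{\mathbf y}$ for each classifier, with the following guarantee on every graph. With probability at least $1-2\delta$, for every classifier and every reference labeling $\mathbf y$, we have $\bar y_v=y_v$ whenever $\Pr[\hat y_v=y_v]>2/3$. In particular,
\[
R(\mathbf y,\bar{\mathbf y})\le3\,\E R(\mathbf y,\hat{\mathbf y}).
\]
\end{theorem}

Call a node \emph{stable} if $\hat y_v$ takes one value with probability at least $0.99$. In the next theorem all nodes use the same $K$ draws. An \emph{evaluation} supplies the $K$ outcomes and receives all $n$ labels.

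\begin{theorem}[Privacy--Utility--Time Trade-off]\label{thm:lower}
Let $n$ be sufficiently large, let $d\ge3$ and $s\ge1$ be integers with $d^s\le n^{1/3}$, and put $K=5sd^s$. Suppose a mechanism accesses the classifier only through evaluations. Suppose that, for every such classifier, it is $(1,1/n)$-edge DP and, on every graph, assigns the minority label to at most $n/20$ stable nodes in expectation. Then it makes at least $n^{s-1}$ evaluations in the worst case.
\end{theorem}

\begin{remark}
Taking $s=c+2$ shows that time $n^c$ requires $d=\Omega_c(K^{1/(c+2)})$ in this range of $K$. Hence the polynomial in $K$ in Theorem~\ref{thm:main} cannot be replaced by $K^{o(1)}$. If $d$ is polylogarithmic and $K$ is unrestricted, $n^{\Omega(\log n/\log\log n)}$ evaluations are necessary.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

Constants in $O(\cdot)$ are absolute and independent of $C_0$. For large $C_0$ we have $K,\lambda,\rho I\le M$ and $J\le M^2$. We assume exact scores until Section~\ref{sec:impl}.

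Call a selection \emph{good} if the chosen score is within $M$ of the largest score. There are at most $N^3M^{20}$ pairs of a selection and an option. So all selections are good except with probability $N^3M^{20}e^{-M}\le\delta/8$. We will use the elementary bounds
\begin{equation}\label{eq:psi}
|\psi_x|\le3,\qquad |\psi_{xx}|,\ |\psi_{xy}|\le8/x,
\end{equation}
which follow from $\psi_x=1-4y^2/(x+y)^2$. Also, $\psi(x,\cdot)$ is convex with minimum at $x$.

\subsection{Estimates within a round}

For a quantity taking values $f_0,f_1,\dots$ in the states of the current round so far, put
\[
\vn f=|f_0|+\sum_t|f_t-f_{t-1}|.
\]
Then $\max_t|f_t|\le\vn f$ and $\vn{fg}\le\vn f\vn g$. A prime denotes the same quantity computed from $P'$ along the same transcript. We write $m_{q\cdot}=(m_{qw})_w$.

\begin{lemma}[Path estimates]\label{lem:path}
The following hold in every round.
\begin{enumerate}
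\item[(a)] $m_{qw}\le b_{qw}$, $\ \vn{m_{qw}}\le2b_{qw}$, and $\sum_wb_{qw}\le2K$.
\item[(b)] A conversion at $u$ has $|\Delta F_q|\le\zeta m_{qu}$, $\ \|\Delta m_{q\cdot}\|_1\le2K\zeta m_{qu}$, and $\sum_w\Delta b_{qw}\le K\zeta m_{qu}$. Closing $w$ lowers $F_q$ by an amount in $[0,m_{qw}]$ and increases no entry of $m_{q\cdot}$.
\item[(c)] The sum of $|\Delta F_q|$ over conversions is at most $2K\zeta$. Moreover, $W_q\le2W_q^0$ and $\vn{W_q}\le4W_q^0$.
\item[(d)] With $\kappa_q=\sum_wt_wb_{qw}$,
\[
\vn{F_q-F_q'}\le8\kappa_q,\qquad \sum_w\vn{m_{qw}-m'_{qw}}\le8K\kappa_q,\qquad \sum_w\vn{b_{qw}-b'_{qw}}\le8K\kappa_q.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), (b) and (d), fix the internal coins of $q$ and average afterwards. A \emph{path} is an initial segment of a run, recording for each draw its row, its symbol, and its source (private, or a particular piece). Its probability is a product of factors $x_wP_w(a)$ and masses of pieces. Within the round, this probability is zero until all the required pieces exist, and is nonincreasing afterwards. Call its largest value so far its \emph{peak}. Its $\vn\cdot$-norm is at most twice its peak.

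The quantity $m_{qw}$ is the total probability of paths ending in a private draw from $w$, and $b_{qw}$ is their total peak. Each row is converted at most once per round, so the largest values of its masses sum to at most $1+\zeta$. Since $(1+\zeta)^K\le2$, we obtain:
\begin{equation}\label{eq:ext}
\text{the extensions of a path to any given length have total peak at most twice its peak.}
\end{equation}
Applying this to the empty path proves (a).

For (b), mark each private draw from $u$ independently with probability $\zeta$. The conversion replaces the outcomes of marked draws by $a$. The runs before and after the conversion agree until the first mark, and a mark occurs with probability at most $\zeta m_{qu}$. This gives the three bounds. Closing $w$ aborts exactly the runs that make a private draw from $w$.

By (a) and (b), the sum in (c) is at most $\zeta\sum_ub_{qu}\le2K\zeta$. As $\lambda K\zeta\le M^{-11}$, the increases of $W_q$ sum to at most $W_q^0$. This proves (c).

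For (d), decompose $P_w$ and $P'_w$ into a common part of mass $1-t_w$ and remainders of mass $t_w$. Call a private draw from the remainder \emph{exceptional}, and record this in the path. Paths with no exceptional draw contribute identically under $P$ and $P'$. Paths ending at their first exceptional draw have the same total peak under both kernels, and this total is at most $\sum_wt_wb_{qw}=\kappa_q$. By~\eqref{eq:ext}, paths of a given length containing an exceptional draw have total peak at most $2\kappa_q$ under each kernel. Now use length $K$ for $F_q$, and sum over the $K$ lengths for the other two bounds.
\end{proof}

\begin{lemma}[Bounded loads]\label{lem:load}
Suppose all selections so far are good. At the start of each turn, $m_w\le4\theta U$ for all $w$. Moreover, $b_w\le8BU$ for all $w$ at all times, and this remains true after any one further selection.
\end{lemma}

\begin{proof}
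A row that is kept satisfies $m_w/\theta+b_w/B\le3U$, and closing other rows preserves this. Between rounds, $U$ shrinks by the factor $1-\rho$ and $b_w$ is reset to $m_w$. At the start of a stage, $|\ln Z_j|\le2M$, so a good choice of $z$ gives
\begin{equation}\label{eq:norm}
e^{-4}\le\sum_qW_q\le1,
\end{equation}
and hence $m_w\le K$. Thus every turn starts with $m_w\le4\theta U$ and $b_w\le4BU$ for all open rows. By Lemma~\ref{lem:path}, any conversion at $u$ adds at most $K\zeta b_u\le4BU$ to each $b_w$. A closed row has $m_w=0$, and its counter no longer increases.
\end{proof}

\subsection{Utility}

Throughout this subsection all selections are good.

\begin{lemma}[One conversion]\label{lem:conv}
The conversion or skip in turn $u$ changes $\Phi$ by at most $-\zeta m_u^2/U+\zeta m_u/M$, where $m_u$ is evaluated at the start of the turn.
\end{lemma}

\begin{proof}
Consider converting $(u,a)$ with a random symbol $a\sim P_u$. In the marking construction, the runs before and after can now be coupled until the \emph{second} mark. Two marks occur with probability at most $K\zeta^2m_{qu}$. Marked draws cease to be private, so
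\[
|\E\Delta F_q|\le K\zeta^2m_{qu},\qquad \|\E\Delta m_{q\cdot}+\zeta m_{qu}\mathbf e_u\|_1\le2K^2\zeta^2m_{qu},
\]
where $\mathbf e_u$ is a standard basis vector. Also $(\Delta F_q)^2\le K\zeta^2m_{qu}$. Expanding the exponential gives
\[
|\Delta W_q|\le2M\zeta W_qm_{qu},\qquad |\E\Delta W_q|\le2M^3\zeta^2W_qm_{qu}.
\]
By~\eqref{eq:psi} and Taylor's theorem, the first term of $\Phi$ increases in expectation by $O(AM^3\zeta^2m_u)$.

For the vector $m=(m_w)_w$, write $\Delta m=\sum_q(W_q\Delta m_{q\cdot}+\Delta W_q\,m_{q\cdot}+\Delta W_q\Delta m_{q\cdot})$. The bounds above yield
\[
\|\Delta m\|_1=O(M^2\zeta m_u),\qquad \|\E\Delta m+\zeta m_u\mathbf e_u\|_1=O(M^4\zeta^2m_u).
\]
Since $\|m\|_\infty\le4\theta U$, it follows that $\E\Delta H\le-2\zeta m_u^2+O(M^4\theta U\zeta^2m_u)$. Therefore
\[
\min_a\Delta_a\le-2\zeta m_u^2/U+O(M^{11}\zeta^2m_u)\le-2\zeta m_u^2/U+\zeta m_u/M.
\]
A good selection changes $\Phi$ by at most $\min\{0,\ \min_a\Delta_a+\zeta U/M^2\}$. The first bound proves the claim when $m_u<U/M$, and the second proves it when $m_u\ge U/M$.
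\end{proof}

\begin{lemma}[One round]\label{lem:round}
Suppose $\|W^0\|_1\le2$, and let $H^0$ be the value of $H$ at the start of the round. The turns of the round change $\Phi$ by at most $-\rho H^0/U+36\rho$.
\end{lemma}

\begin{proof}
When $w$ is closed, $m_w/\theta+b_w/B\ge U$. Either $m_w\ge\theta U/2$ or $m_w/\theta\le b_w/B$, so
\[
m_w\le\frac{2m_w^2}{\theta U}+\frac{\theta b_w}B.
\]
Closing $w$ increases the first term of $\Phi$ by at most $3A\lambda m_w$ and decreases $H$ by at least $m_w^2$. Let $\Gamma$ be the total decrease of $H$ caused by closings. We have $\theta\ge12A\lambda$ and $\sum_wb_w\le4K$. Hence closings change $\Phi$ by at most
\[
-\frac{\Gamma}{2U}+\frac{12A\lambda\theta K}B\le-\frac{\Gamma}{2U}+\zeta.
\]
Let $\mu_u$ be the value of $m_u$ at the start of turn $u$. Lemma~\ref{lem:path} gives $\sum_u\mu_u\le2\sum_ub_u\le8K$. By Lemma~\ref{lem:conv}, the total change in $\Phi$ is at most
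\[
-\frac\zeta U\Big(\sum_u\mu_u^2+\Gamma\Big)+9\zeta.
\]

It remains to prove $\sum_u\mu_u^2+\Gamma\ge H^0/4$. Write $m_u$ as a sum of terms $W_q\cdot\Pr[\text{path}]$, and consider the terms that are positive at the start of the round. Each closing multiplies such a term by a factor in $[0,1]$. The product of the factors due to conversions is always at least $(1-\zeta)^Ke^{-2\lambda K\zeta}\ge1/2$. Let $\tilde m_u$ be the sum of these terms with only the closing factors applied.

Then $m_u\ge\tilde m_u/2$, and each closing decreases $m_u$ by at least half the decrease of $\tilde m_u$. It therefore decreases $m_u^2$ by at least a quarter of the decrease of $\tilde m_u^2$. Telescoping up to turn $u$ shows that $\mu_u^2$, plus the decreases of $m_u^2$ caused by closings, is at least a quarter of the initial value of $m_u^2$. Summing over $u$ completes the proof.
\end{proof}

\begin{lemma}[One stage]\label{lem:stage}
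In stage $j$, let $\pi_q=c_qe^{\lambda F_q(P)}/Z_j$. Then $\sum_q\pi_q\,(F_q(P)-F_q(Y^j))\le\alpha/4$.
\end{lemma}

\begin{proof}
Use the superscript $(r)$ for values at the start of round $r$, with $(I+1)$ denoting the end of the stage. Put $X^{(r)}=H^{(r)}/U^{(r)}\le\Phi^{(r)}$. By~\eqref{eq:norm}, $\Phi^{(1)}\le1$.

Assume inductively that $\|W^{(i)}\|_1\le2$ for $i\le r$. Updating $\bar W$ does not increase $\Phi$, and updating $U$ after round $i$ increases it by $\rho X^{(i+1)}$. Lemma~\ref{lem:round} gives
\[
\Phi^{(i+1)}-\rho X^{(i+1)}\le\Phi^{(i)}-\rho X^{(i)}+36\rho\qquad(i\le r).
\]
Since $\rho I\le M$, we get $\Phi^{(i)}=O(M)$ for $i\le r+1$. For these $i$, both $W^{(i)}$ and $\bar W^{(i)}$ have $\ell_1$-norm at most $4$. By the Cauchy--Schwarz inequality,
\[
\|W^{(i)}-\bar W^{(i)}\|_1\le\sqrt{8\Phi^{(i)}/A}=O(M^{-2}).
\]
Moreover, $\bar W^{(i+1)}-\bar W^{(i)}=\frac\rho{1-\rho}(W^{(i+1)}-\bar W^{(i+1)})$. Summing gives $\|W^{(r+1)}-W^{(1)}\|_1=O(1/M)$. In particular $\|W^{(r+1)}\|_1\le2$, which completes the induction.

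At the end of the stage, $U\le1/(NM^5)$, so $\sum_wm_w\le\sqrt{nH}=O(M^{-2})$. Closing all rows would change $W$ by at most $\lambda\sum_wm_w=O(1/M)$ in $\ell_1$. Let $F^*,W^*$ be the resulting values. Replacing aborts by $\perp$ cannot decrease an output, so $F_q(Y^j)\ge F_q^*$. Finally, $1-e^{-\lambda x}\ge x/2$ for $x\in[0,1]$, and~\eqref{eq:norm} gives
\[
\sum_q\pi_q\,(F_q(P)-F^*_q)_+\le2e^4\|W^{(1)}-W^*\|_1=O(1/M)\le\alpha/4.\qedhere
\]
\end{proof}

Let $g_q^j=F_q(P)-F_q(Y^j)\in[-1,1]$, and define $Z_{J+1}$ by the formula in Algorithm~\ref{alg}. Lemma~\ref{lem:stage} gives
\[
Z_{j+1}/Z_j=\sum_q\pi_qe^{\eta g^j_q}\le1+\eta\alpha/4+\eta^2.
\]
Since $Z_1\le eN$ and $Z_{J+1}\ge\exp(\eta\sum_jg_q^j)$, every query satisfies
\[
\frac1J\sum_jg_q^j\le\frac{\ln(eN)}{\eta J}+\frac\alpha4+\eta\le\alpha.
\]
Applying this to $q$ and to its complement proves the utility bound.

\subsection{Privacy}

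Fix $P,P'$ satisfying~\eqref{eq:adj}. Goodness always refers to $P$. For option $a$ of selection $t$, let $e_t(a)=|\ell_t(a)-\ell'_t(a)|$ be the discrepancy between its two scores, and let $a_t$ be the option chosen.

\begin{lemma}[Total discrepancy]\label{lem:disc}
There is a number $D=O(pM^{90})$ such that, if the selections before $t$ are good, then $\sum_{i<t}e_i(a_i)+e_t(a)\le D$ for every option $a$.
\end{lemma}

\begin{proof}
Extend the transcript by $a$ and consider any of its rounds. By Lemma~\ref{lem:load},
\[
\sum_qW_q^0\kappa_q=\sum_wt_wb_w\le8pBU.
\]
Also $\kappa_q\le2Kp$, so $\lambda\vn{F_q-F_q'}\le1$. From $W_q'=W_qe^{\lambda(F_q'-F_q)}$ and submultiplicativity, $\vn{W_q-W_q'}=O(MW_q^0\kappa_q)$. Together with Lemma~\ref{lem:path}, this yields
\begin{equation}\label{eq:sens}
\sum_q\vn{W_q-W'_q}=O(MpBU),\qquad \sum_w\big(\vn{m_w-m'_w}+\vn{b_w-b'_w}\big)=O(M^2pBU).
\end{equation}
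The average $\bar W$ forgets at the same rate at which $U$ shrinks. Hence $\|\bar W-\bar W'\|_1/U$ starts at $O(MpB)$ and grows by $O(\rho MpB)$ per round, so
\begin{equation}\label{eq:avg}
\|\bar W-\bar W'\|_1=O(M^2pBU).
\end{equation}

We now bound the discrepancies of the conversions. Lemma~\ref{lem:path} gives $\vn{m_w}\le8b_w=O(BU)$, and by~\eqref{eq:sens} the same order of bound holds for $m'_w$. Therefore
\[
\vn{H-H'}\le\sum_w\vn{m_w-m'_w}\vn{m_w+m'_w}=O(M^2pB^2U^2).
\]
A conversion changes $\psi(W_q,\bar W_q)$ by $\Delta W_q\int_0^1\psi_x(W_q+h\Delta W_q,\bar W_q)\,dh$. Since $W'_q/W_q\in[1/e,e]$, by~\eqref{eq:psi} this differs from its primed version by at most
\[
3|\Delta W_q-\Delta W_q'|+O\Big(\frac{|\Delta W_q|}{W_q}\Big)\big(\vn{W_q-W'_q}+|\bar W_q-\bar W'_q|\big).
\]
By Lemma~\ref{lem:path}(c), the ratios $|\Delta W_q|/W_q$ sum to at most one over the conversions of the round. Using~\eqref{eq:sens}, \eqref{eq:avg} and $A\le B$, we conclude that
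\[
\sum_{\text{conversions}}|\Delta\Phi-\Delta\Phi'|=O(M^2pB^2U).
\]
After multiplication by $2M^{16}/U$, the conversions contribute $O(pM^{74})$ per round.

Each row is closed at most once, so by~\eqref{eq:sens} the closings contribute $O(M^3pB)$ per round. Skipping and keeping contribute zero. There are $JI\le4M^{16}$ rounds. Finally, $|F_q(P)-F_q(P')|\le Kp$, so each choice of $z$ contributes at most $M\lambda Kp$. Adding these bounds proves the lemma.
\end{proof}

We turn this into a privacy bound by an argument in the style of~\cite{glmrt,cl}. Run the mechanism on $P$. Let $\tilde e_t=e_t$ if all earlier selections are good, and $\tilde e_t=0$ otherwise. Put $\nu_t=\E[\tilde e_t(a_t)\mid a_1,\dots,a_{t-1}]$. By Lemma~\ref{lem:disc}, $\tilde e_t\le D\le1$ and $\sum_t\tilde e_t(a_t)\le D$ always hold.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(D^{-1}\sum_{i\le t}(\nu_i/2-\tilde e_i(a_i))\big)$ is a supermartingale. By Markov's inequality, $\sum_t\nu_t\le2D(1+\ln(8/\delta))$ except with probability $\delta/8$. After a good history, the log-likelihood ratio of selection $t$ is
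\[
\ell_t(a_t)-\ell'_t(a_t)+\ln\E_a\,e^{\ell'_t(a)-\ell_t(a)}\le e_t(a_t)+2\nu_t,
\]
where $a$ follows the selection law under $P$. Summing over $t$ gives at most $D(5+4\ln(8/\delta))=O(pM^{91})\le\epsilon/2$.

Thus there is a set $\mathcal G$ of good transcripts, with $\Pr_P[\mathcal G]\ge1-\delta/4$, each of which is at most $e^{\epsilon/2}$ times as likely under $P$ as under $P'$.

\subsection{Implementation}\label{sec:impl}

Let $T=N^3M^{20}$ bound the number of selections. Each score is determined by polynomially many expectations of variables in $[0,K]$ that can be observed in a single run of a query. These are $F_q$, $m_{qw}$ and the increments of $b_{qw}$ in past, current and candidate states, together with the values $F_q(Y^i)$.

After a good history, $\|W\|_1$ and $\|\bar W\|_1$ are $O(1)$ under both $P$ and $P'$, and $1/U\le\mathrm{poly}(N,M)$. An error $\xi$ in these expectations changes each weight by a factor $e^{O(M\xi)}$. For small $\xi$, it therefore changes each score by at most $\mathrm{poly}(N,M)\,\xi$. By Hoeffding's inequality, $\mathrm{poly}(N,M,1/\epsilon)$ fresh runs per selection estimate all its scores within $\epsilon/(20T)$, except with probability $\epsilon\delta/(20T)$. The implementation uses these estimates.

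When estimation succeeds, each selection probability is within a factor $e^{\epsilon/(10T)}$ of its exact value. Write $\widehat\Pr$ for the implemented law, and stop any transcript at its first bad selection. Under $P$, the probability that estimation fails before this point or that the transcript lies outside $\mathcal G$ is at most $\delta/20+e^{\epsilon/10}\delta/4\le\delta$. This proves utility. Moreover, for every set $S$ of transcripts,
\[
\widehat\Pr_P[S]\le e^{\epsilon/10+\epsilon/2}\Pr\nolimits_{P'}[S\cap\mathcal G]+\delta,\qquad
\widehat\Pr_{P'}[S]\ge e^{-\epsilon/5}\Pr\nolimits_{P'}[S\cap\mathcal G].
\]
The output is a function of the transcript, so privacy follows. \qed

\section{Proof of Theorem~\ref{thm:class}}

For $K$-draw queries, apply Theorem~\ref{thm:main}. Run each query $O(\ln(N/\delta))$ times, each time on a uniformly chosen $Y^j$, and take the majority. A label with probability above $2/3$ on the true kernel has probability above $2/3-\alpha$ in these runs. By Hoeffding's inequality, all such labels win their votes except with probability $\delta$. Every misclassified node therefore has $\Pr[\hat y_v\ne y_v]\ge1/3$, which gives the bound on $R$.

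We simulate a $K$-local query by draws with $d=\lceil M/p_s\rceil$. Put $\mu=-d\ln(1-p_s)\in[M,2M]$. To reveal the list of a new node $w$, make $\mathrm{Poisson}(\mu)$ draws from its row and retain the distinct neighbors obtained. In an undirected graph, edges to previously revealed nodes keep their earlier status.

If $\deg(w)\le d$, each undecided edge appears independently with probability $1-e^{-\mu/d}=p_s$, so the simulation is exact. If $\deg(w)>d$, the number of new neighbors is binomial with mean at least $M-1$ in both the true and the simulated process, because $x(1-e^{-\mu/x})$ increases with $x$. Both processes then return the default, except with probability $e^{-\Omega(M)}$. Cap the draws at $8M$ per list. The result is an $8KM$-draw query whose expectation differs from the original by at most $Ke^{-\Omega(M)}\le\alpha$.

For these queries the parameter corresponding to $M$ is at most $M^3$, and $d\ge M^{300}/\epsilon$. So Theorem~\ref{thm:main} applies, and the voting argument goes through because $2/3-2\alpha>1/2$. \qed

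\section{Proof of Theorem~\ref{thm:lower}}

We adapt the tracing approach to hardness of private release~\cite{dnrrv}, with a fingerprinting calculation in the style of~\cite{tardos,dssuv}. A pattern of $s$ edges serves as a secret key.

\paragraph{The instance.}
Put $k=5d^s$ and $\Lambda=\ln n$. Fix $K=sk$ nodes $w_{ij}$, for $i\in[k]$ and $j\in[s]$, and a disjoint pool of $\lfloor n/2\rfloor$ nodes. Choose each $a_{ij}$ independently and uniformly from the pool. Pattern $i$ consists of the $s$ edges $w_{ij}a_{ij}$, and $G$ is the union of the patterns.

Independently for each node $v$, draw $\tau_v$ uniformly from $[-2\Lambda,2\Lambda]$, and let $c_{1v},\dots,c_{kv}$ be independent bits with mean $\beta_v=1/(1+e^{-\tau_v})$. The classifier draws once from every row $w_{ij}$. It labels $v$ with $1$ if and only if there is an $i$ with $c_{iv}=1$ such that, for all $j$, the draw from $w_{ij}$ equals $a_{ij}$.

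On $G$, each pattern appears independently with probability $d^{-s}$. Thus some pattern appears with probability at least $1-e^{-5}>0.99$. If the bits $c_{1v},\dots,c_{kv}$ are all equal, then $v$ is stable with that label.

\paragraph{Accuracy forces correlation.}
For the output $\bar{\mathbf y}$ of the mechanism, define
\[
S_i=\sum_vh(\tau_v)\,\bar y_v\,(c_{iv}-\beta_v),\qquad h(\tau)=\min\{1,\,2-|\tau|/\Lambda\}.
\]
On input $G$, let $g_v(\tau)=\E[\bar y_v\mid\tau_v=\tau]$. Differentiating the law of the bits gives $g_v'(\tau)=\E[\bar y_v\sum_i(c_{iv}-\beta_v)\mid\tau_v=\tau]$. Integration by parts yields
\[
\sum_i\E S_i=\frac1{4\Lambda}\sum_v\Big(\E[\bar y_v\mid\tau_v\ge\Lambda]-\E[\bar y_v\mid\tau_v\le-\Lambda]\Big).
\]
Each conditioning event has probability $1/4$. Given that event, the bits are all ones, or all zeros respectively, except with probability $k/n\le0.1$. By the accuracy assumption, the sum over $v$ is at least $0.8n-4(n/20)=0.6n$. Hence some fixed $i$ has $\E S_i\ge0.15\,n/(\Lambda k)$. Put $\sigma=n/(20\Lambda k)$. Since $S_i\le n$,
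\begin{equation}\label{eq:trace}
\Pr[S_i>\sigma]\ge\frac1{10\Lambda k}.
\end{equation}

\paragraph{A deleted pattern is hard to find.}
Suppose the mechanism makes at most $E$ evaluations. Run it on $G$ with the edges of pattern $i$ deleted. Compare this with the execution in which pattern $i$ is also removed from the classifier. The latter execution is independent of $(a_{ij})_j$ and, given $(\tau_v)_v$, of the bits $(c_{iv})_v$.

The two executions agree unless an evaluation in the latter contains pattern $i$. This has probability at most $E/\lfloor n/2\rfloor^s$. In the latter execution, Hoeffding's inequality gives $\Pr[S_i>\sigma]\le e^{-2\sigma^2/n}\le1/n$, because $k\le5n^{1/3}$.

Apply group privacy for $s$ edges to each fixed instance, and then average. With~\eqref{eq:trace}, this gives
\[
\frac1{10\Lambda k}\le e^s\Big(\frac E{\lfloor n/2\rfloor^s}+\frac{s+1}n\Big).
\]
Since $3^s\le n^{1/3}$, we have $e^s(s+1)/n\le1/(20\Lambda k)$ and $6^s\le n^{0.55}$ for large $n$. Therefore $E\ge(n/6)^s/(20\Lambda k)\ge n^{s-1}$. \qed

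\section{Conclusion}

For graph networks that sample polylogarithmically many neighbors per prediction, an inverse-polylogarithmic sampling rate suffices to preserve polynomially many predictions under edge DP, in polynomial time. Each stable node keeps its label regardless of the others. For larger receptive fields, a polynomial loss in $K$ is unavoidable for efficient black-box mechanisms. The results are asymptotic: the exponent $100$ has not been optimized and is far too large for practical use. The best exponent, pure DP, and adaptively chosen networks are not addressed here.

\begin{thebibliography}{99}\small
\bibitem{kipf} T. Kipf and M. Welling, ``Semi-supervised classification with graph convolutional networks,'' ICLR, 2017.
\bibitem{sage} W. Hamilton, R. Ying, and J. Leskovec, ``Inductive representation learning on large graphs,'' NeurIPS, 2017.
\bibitem{dr} C. Dwork and A. Roth, \emph{The Algorithmic Foundations of Differential Privacy}, Now Publishers, 2014.
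\bibitem{gap} S. Sajadmanesh, A. S. Shamsabadi, A. Bellet, and D. Gatica-Perez, ``GAP: Differentially private graph neural networks with aggregation perturbation,'' USENIX Security, 2023.
\bibitem{source} Y. Zhang, Z. Ma, Q. Zhang, and Z. Wang, ``Misclassification rate and privacy-utility trade-offs in graph convolutional networks via subsampling stability,'' arXiv:2605.01987, 2026.
\bibitem{ts} A. Thakurta and A. Smith, ``Differentially private feature selection via stability arguments, and the robustness of the Lasso,'' COLT, 2013.
\bibitem{btt} R. Bassily, O. Thakkar, and A. Thakurta, ``Model-agnostic private learning via stability,'' arXiv:1803.05101, 2018.
\bibitem{ss} G. F. Steinke and T. Steinke, ``Privately estimating black-box statistics,'' COLT, 2026.
\bibitem{aas} M. Afzali, H. Ashtiani, and A. Smith, ``Private evaluation of high-dimensional functions,'' arXiv:2610.24477, 2026.
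\bibitem{hr} M. Hardt and G. Rothblum, ``A multiplicative weights mechanism for privacy-preserving data analysis,'' FOCS, 2010.
\bibitem{gru} A. Gupta, A. Roth, and J. Ullman, ``Iterative constructions and private data release,'' TCC, 2012.
\bibitem{elias} M. Eli\'a\v{s} et al., ``Polynomial-time differentially private synthetic graph release with nearly-linear additive error,'' arXiv:2611.06670, 2026.
\bibitem{ullman} J. Ullman, ``Private multiplicative weights beyond linear queries,'' PODS, 2015.
\bibitem{fs} V. Feldman and T. Steinke, ``Generalization for adaptively-chosen estimators via stable median,'' COLT, 2017.
\bibitem{mt} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' FOCS, 2007.
\bibitem{drv} C. Dwork, G. Rothblum, and S. Vadhan, ``Boosting and differential privacy,'' FOCS, 2010.
\bibitem{glmrt} A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar, ``Differentially private combinatorial optimization,'' SODA, 2010.
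\bibitem{kms} H. Kaplan, Y. Mansour, and U. Stemmer, ``The sparse vector technique, revisited,'' COLT, 2021.
\bibitem{cl} E. Cohen and X. Lyu, ``The target-charging technique for privacy analysis across interactive computations,'' NeurIPS, 2023.
\bibitem{dnrrv} C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan, ``On the complexity of differentially private data release: Efficient algorithms and hardness results,'' STOC, 2009.
\bibitem{tardos} G. Tardos, ``Optimal probabilistic fingerprint codes,'' \emph{Journal of the ACM}, vol. 55, no. 2, 2008.
\bibitem{dssuv} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, ``Robust traceability from trace amounts,'' FOCS, 2015.
\end{thebibliography}

\end{document}
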